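# Graph Feedback Bandits on Arms That Come and Go: Optimal Regret and the Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with graph feedback in which arms arrive, leave and return in an arbitrary pattern. The number of arms may far exceed the horizon $T$. The feedback graph may be directed, may change every round, and need never be shown to the learner. We prove that the minimax regret is $\tilde\Theta(\sqrt{\alpha HT})$, where $\alpha$ bounds the independence number and $H$ is the number of arms that are ever the best available one. The algorithm uses only lower confidence bounds and takes linear time per round. When the graphs are shown, we determine the minimax regret for every family of graphs: up to logarithms, it equals that of $H$ stationary problems of length $T/H$. We then find the price of not knowing $H$. If the optimal arm is constant on each of $S$ intervals, one algorithm has regret $\tilde O(\sqrt{\alpha T\min\{S,H^2\}})$ for all $H$ and $S$. No policy that is near-optimal for $H=1$ improves on this by more than logarithms. Adaptation is therefore free when arms never return, and polynomially costly when they may.

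## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses among options with unknown mean rewards. Classical guarantees grow with the number of options, because each one has to be tried. Side observations can remove this dependence. If pulling an arm reveals the rewards of its neighbors in a graph, the independence number $\alpha$ takes the place of the number of arms (Mannor and Shamir, 2011).

This matters most when new options never stop appearing. Qi, Guo, Zhu and Zhang (2025) consider the *ballooning* setting, in which one arm arrives per round and stays forever. They join two arms when their means differ by less than $\epsilon$. For a learner that is not shown this graph, their bound for arbitrary arrivals is
$$O\Big(\sqrt{\alpha HT}+H\log T/(\Delta^T_{\min})^2\Big).$$
Here $H$ counts the successive optimal arms, and $\Delta^T_{\min}$ is the smallest difference between two means. The first term suggests that, with side observations, one should pay only for arms that become optimal. The bound does not establish this. For $T$ means in $[0,1]$ we have $\Delta^T_{\min}\le 1/(T-1)$, so the second term exceeds $T$.

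Applications also call for a wider model. News stories expire, products go out of stock and return, and treatments enter and leave a platform trial. Which other items a response informs about can vary from user to user.

We show that the suggested principle holds without similarity, without a fixed graph, and for every pattern of availability. Our contributions are the following.

1. We give an algorithm, Fair-LCB, with regret $\tilde O(\sqrt{\alpha HT})$ for arbitrary availability and hidden directed graphs. A matching lower bound holds already for similarity graphs.
2. For graphs shown before each round, we reduce the problem to the stationary one, for every family of graphs. Arbitrary turnover costs no more than $H$ announced restarts, up to logarithms.
3. For unknown $H$, we determine the trade-off between the regret at $H=1$ and the regret at larger $H$. The lower bound holds even if all graphs and available sets are announced in advance.

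**Table 1.** Regret in each setting. Rates are capped at $T$, and $\mathcal R(\mathcal G,n)$ is the stationary minimax regret. The last row is optimal among policies with regret $\tilde O(\sqrt{\alpha T})$ when $H=1$.

| Availability | Graphs | $H$ known | Regret | Theorems |
|---|---|---|---|---|
| arbitrary | hidden | yes | $\tilde\Theta(\sqrt{\alpha HT})$ | 1, 2 |
| arbitrary | shown, from a family $\mathcal G$ | yes | $\tilde\Theta(H\,\mathcal R(\mathcal G,\lfloor T/H\rfloor))$ | 3 |
| no returns | hidden | no | $\tilde\Theta(\sqrt{\alpha HT})$ | 1, 5 |
| arbitrary | hidden | no | $\tilde\Theta(\sqrt{\alpha T\min\{S,H^2\}})$ | 4, 5 |

## 2 Related Works

Graph feedback originates with Mannor and Shamir (2011). See Alon et al. (2017) for adversarial rewards, and Caron et al. (2012) and Lykouris et al. (2020) for stochastic rewards. For hidden, changing graphs on a fixed set of arms, Cohen et al. (2016) obtain $\tilde O(\sqrt{\alpha T})$ with stochastic rewards. They also show that hidden graphs are of no help against adversarial rewards. Their stochastic algorithm eliminates arms permanently, which is unsound when better arms may leave. Kocák and Carpentier (2023) characterize the minimax regret of each fixed, known graph. Section 4.3 uses a version of their complexity measure.

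Changing sets of arms appear in sleeping bandits (Kleinberg et al., 2010), mortal bandits (Chakrabarti et al., 2008), and bandits with arriving arms (Ghalme et al., 2021; Zheng et al., 2026). Cortes et al. (2019) combine sleeping arms with feedback graphs through optimistic indices. Soni et al. (2026) treat side observations under random availability. Plain optimism cannot give our bounds, because it gives priority to arms it has never observed. Its regret is linear if one good arm is accompanied in each round by a new, isolated, bad arm, although $\alpha=2$ and $H=1$.

Under full information, comparators that use few distinct experts were studied by Bousquet and Warmuth (2002) and Mourtada and Maillard (2017). With shown graphs and known $H$, one can also run exponential weights over all priority lists of $H$ arms. This takes time exponential in $H$, and its reward estimates require the graph.

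Adaptation to an unknown number of switches through random bursts of exploration is due to Auer et al. (2019). It was developed by Wei and Luo (2021), Suk and Kpotufe (2022), and Abbasi-Yadkori et al. (2023). Zhang (2026) raises a learning rate in response to an observed estimate of missed reward. Section 5.2 uses both ideas. Theorem 4 parallels the model selection lower bound of Marinov and Zimmert (2021) for contextual bandits. In our setting every arm has one fixed mean, and the proof uses the truncated second moment method of sparse detection (Ingster and Suslina, 2003).

## 3 Problem Formulation

### 3.1 Graph Feedback with Changing Arms

There are $K\ge2$ arms with means $\mu(i)$, and $T\ge2$ rounds. The reward vectors $X_t\in[0,1]^K$ are i.i.d. across rounds. Round $t$ has a nonempty available set $A_t\subseteq[K]$ and a directed graph $G_t$ on $A_t$ that contains all self-loops. Write $N_t(i)$ for the out-neighborhood of $i$. A set is independent if no edge, in either direction, joins two distinct members. Every $G_t$ has independence number at most $\alpha$.

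The learner sees $A_t$, pulls $i_t\in A_t$, and observes $(j,X_t(j))$ for each $j\in N_t(i_t)$. Unless stated otherwise, it sees nothing else of $G_t$. An *instance* consists of the reward law and the sequence $(A_t,G_t)_{t\le T}$. This sequence may depend on the means, so the similarity graphs of Qi et al. are included.

Let $i_t^*$ be the best arm in $A_t$, with ties broken by the smallest index. The regret is
$$R_T:=\mathbb E\Big[\sum_{t=1}^T\mu(i_t^*)-\mu(i_t)\Big].$$

### 3.2 Optimal Arms and Segments

Let $H:=|\{i_t^*:t\le T\}|$. A *segment* is a maximal interval on which $i_t^*$ is constant, and $S$ is the number of segments. A *stay* of an arm is a maximal interval on which it is available.

Always $H\le S$, with equality in the ballooning setting. Each change of $i_t^*$ is caused by the arrival of the new optimal arm or the departure of the old one. Hence $S\le 2mH$ if every arm has at most $m$ stays.

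### 3.3 Notations

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\log(KT)$.

| Symbol | Description |
|---|---|
| $J,\ L,\ \Lambda$ | $\lceil\log_2T\rceil+1,\quad\lceil8\log(KT)\rceil,\quad 32\alpha JL$ |
| scale $h$ | one of $1,\tfrac12,\dots,2^{-(J-1)}$ |
| $O_t(j),\ \bar\mu_t(j)$ | number and mean of the observations of $j$ before round $t$ |
| $w_t(j)$ | width $\min\{1,\sqrt{L/O_t(j)}\}$, equal to $1$ if $O_t(j)=0$ |
| $\underline\mu_t(j)$ | lower confidence bound $\max\{0,\bar\mu_t(j)-\tfrac12\sqrt{L/O_t(j)}\}$, equal to $0$ if $O_t(j)=0$ |
| $\lambda_t$ | $\max_{j\in A_t}\underline\mu_t(j)$; an arm attaining it is the *leader* |
| $P_t(h)$ | the *pool* $\{j\in A_t:\underline\mu_t(j)\ge\lambda_t-h\}$ |

## 4 Known Number of Optimal Arms

### 4.1 Lower Bounds

**Theorem 1.** *Let $\alpha,H\ge2$ and $\alpha H\le T<K$. For every policy, even one told $(A_t,G_t)_{t\le T}$ in advance, there is an instance with at most $H$ optimal arms on which*
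$$R_T\ge\tfrac1{32}\sqrt{(\alpha-1)HT}.$$
*In this instance no arm returns, and $G_t$ is the $\epsilon$-similarity graph for every $0<\epsilon\le 1/(4(\alpha-1))$.*

The construction repeatedly offers $\alpha-1$ fresh arms. The learner must either keep testing them or risk missing a good one. The proof is in Appendix B.1.

### 4.2 Fair-LCB

Our default action is the leader, following the lower confidence rule in the Conservative-UCB algorithm of Qi et al. When the confidence bounds are valid, the leader's regret is at most the width of the optimal arm. The widths of the other arms are irrelevant. It therefore suffices to observe the optimal arm often enough, although we know neither its identity nor which pulls reveal it.

We arrange for *every* arm in a pool to receive its share of observations. Pulling from $P_t(h)$ loses at most $h$ relative to $\lambda_t$. We do so at a rate proportional to $1/h$, as in inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Within the pool, weight moves toward the arms that were missed, by the update for specialists of Freund et al. (1997).

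> **Algorithm 1: Fair-LCB**
>
> **Input:** $K$, $T$, and exploration rates $\rho_t>0$. Set $v_h(j)=1$ for all scales $h$ and arms $j$.
>
> For $t=1,\dots,T$:
> 1. Draw a scale $h$ uniformly at random.
> 2. With probability $1-\min\{1,\rho_t/h\}$, pull the leader and go to Step 5.
> 3. Otherwise, *explore at scale $h$*: pull $i_t\sim q$, where $q$ is proportional to $v_h$ on $P_t(h)$ and zero elsewhere.
> 4. Let $\theta=q(N_t(i_t))$. For each $j\in P_t(h)$, multiply $v_h(j)$ by $2^{-\mathbb 1\{j\in N_t(i_t)\}}/(1-\theta/2)$.
> 5. Update the counts and empirical means of all observed arms.

A round takes $O(|A_t|)$ arithmetic operations.

**Regret Analysis of Fair-LCB.** Let $g_t:=\lambda_t-\underline\mu_t(i_t)\in[0,1]$, and define
$$\mathcal T(j,h):=\{t\le T:\ j\in A_t,\ \mu(j)\ge\lambda_t,\ h/2<w_t(j)\le h\}.$$

**Lemma 1.** *Suppose each $\rho_t$ is chosen before Step 1 of round $t$. Then $\mathbb E g_t\le\mathbb E\rho_t$. Moreover, on an event $\mathcal E$ of probability at least $1-T^{-2}$:*

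*(a) $\underline\mu_t(j)\le\mu(j)\le\underline\mu_t(j)+w_t(j)$ for all $j$ and $t\le T+1$;*

*(b) $\sum_{t\in\mathcal T(j,h)}\min\{\rho_t,h\}\le\Lambda/h$ for all $j$ and $h$;*

*(c) $\sum_t g_t\le2\sum_t\rho_t+L$.*

*Proof Sketch.* Whatever the graph, a draw from $q$ reveals $q$-mass at least $1/(2\alpha)$ in expectation. An arm that keeps being missed therefore gains weight exponentially fast. Since the total weight is conserved, this cannot last long. See Appendix B.2. ∎

**Theorem 2.** *Run Fair-LCB with $\rho_t\equiv\rho$. With probability at least $1-T^{-2}$, every sequence $u_t\in A_t$ satisfies*
$$\sum_{t=1}^T\big(\mu(u_t)-\mu(i_t)\big)\le3\rho T+\frac{32\alpha J^2L}{\rho}\,\big|\{u_1,\dots,u_T\}\big|+L.$$
*In particular, with $\rho=3J\sqrt{\alpha HL/T}$, every instance with at most $H$ optimal arms has*
$$R_T\le20J\sqrt{\alpha HTL}+L+1.$$

The proof is in Appendix B.3. It also applies if an adversary chooses $(A_t,G_t)$ after seeing all earlier rounds. Because the comparator is arbitrary, we obtain guarantees that make no assumption on $H$ as well.

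**Corollary 1.**

*(i) For $\epsilon$-similarity graphs with arbitrary availability, $\epsilon\le1/4$, $2\le H\le\epsilon T$ and $K>T$, the minimax regret is $\tilde\Theta(\sqrt{HT/\epsilon})$. This holds whether or not the graph is shown.*

*(ii) Let $\ell\le T$, and suppose every stay that contains neither round $1$ nor round $T$ lasts at least $\ell$ rounds. Then Fair-LCB, tuned using $\alpha$ and $\ell$, has $R_T=\tilde O\big(T(\alpha/\ell)^{1/3}\big)$ for all means.*

The ballooning setting satisfies (ii) with $\ell=T$.

### 4.3 Fair-LCB With Known Graph

Let $\mathcal G$ be any family of directed graphs with all self-loops, each having between $2$ and $V$ vertices. For $G\in\mathcal G$, consider the stationary stochastic problem in which all vertices of the known graph $G$ are available for $n$ rounds. Let $\mathcal R(\mathcal G,n)$ be the largest minimax regret among these problems.

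**Theorem 3.** *Suppose each $G_t$ is isomorphic to a member of $\mathcal G$ and is shown before round $t$. Let $H\le T$, $K\ge HV$ and $n=\lfloor T/H\rfloor$. The minimax regret over instances with at most $H$ optimal arms lies between*
$$H\,\mathcal R(\mathcal G,n)\qquad\text{and}\qquad CJ^2L\cdot H\,\mathcal R(\mathcal G,n).$$

The algorithm replaces Steps 3–4 by sampling from a cheapest fractional cover of the pool. Details are in Appendix B.5.

**Remark 1.** Theorem 3 needs the graphs to be shown. For undirected stars, exploring with the center and then committing gives $\mathcal R=\tilde O(n^{2/3})$. Now hide a star on $K=6T$ arms, and redraw its center uniformly every round. If all rewards are zero, a policy ever pulls a center with probability at most $1/6$, and otherwise observes at most $2T$ arms. A uniformly placed arm with reward $1$ is therefore missed with probability at least $1/2$, and the regret is linear.

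## 5 Unknown Number of Optimal Arms

### 5.1 Lower Bounds

With $\rho=B/T$, Theorem 2 gives regret $\tilde O(B+\alpha HT/B)$. This is linear in $H$ for a fixed tuning. The next theorem shows that no policy avoids this loss when arms may return often.

**Theorem 4.** *Let $2\le\alpha\le T$, $2\le H\le S\le T$, $B>0$ and $K\ge CT^{11}$. Consider a policy, possibly told $(A_t,G_t)_{t\le T}$ in advance, whose regret is at most $B$ on every instance with one optimal arm. There is an instance with undirected graphs, at most $H$ optimal arms and at most $S$ segments on which*
$$R_T\ge c\min\Big\{\frac{\alpha HT}{B},\ \sqrt{\alpha ST},\ T\Big\}-8B.$$

*Proof Sketch.* We scatter many short stays of many arms at random over the horizon. Then no sparse pattern of exploration observes more than a tiny fraction of the arms often. We can consequently plant $H-1$ good arms without the learner detecting that any were planted. See Appendix B.6. ∎

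For $\alpha=2$ the construction uses one fixed graph, a clique plus an isolated arm. Even there, a policy with regret $O(\sqrt T)$ for $H=1$ has linear regret for some $H=O(\sqrt T)$. Knowing $H$ would allow $\tilde O(T^{3/4})$.

### 5.2 Audited Fair-LCB

We match Theorem 4 by changing only the rates $\rho_t$. The algorithm occasionally explores intensively for a block of rounds. It then uses the improved confidence bounds to check whether it missed a better arm in the *previous* block. Such findings raise the future rate.

For each scale $h$, cut time into consecutive blocks of length $d_h:=\Lambda/h^2$. For a block $I$ other than the first of its scale, let $I^-$ be the preceding block.

> **Algorithm 2: Audited Fair-LCB**
>
> **Input:** $K$, $T$, $\alpha$, and a guess $k_0\ge1$. Set a counter $k=k_0$.
>
> For $t=1,\dots,T$:
> 1. Set $\beta_t=\sqrt{\Lambda k/T}$.
> 2. For each block $I$ of scale $h$ that starts at $t>1$, let $\beta_I$ be the value of $\beta$ in the first round of $I^-$. Activate $I$ with probability $p_I=\min\{1,\beta_I/h\}$.
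> 3. Play one round of Fair-LCB. Take $\rho_t$ to be the maximum of $\beta_t$ and the scales of the active blocks containing $t$.
> 4. For each active block $I$ of scale $h$ that ends at $t$, increase $k$ by
> $$z_I=\frac1{d_h}\Big|\Big\{s\in I^-:\ \max_{j\in A_s}\underline\mu_{t+1}(j)\ge\lambda_s+h\Big\}\Big|.$$

**Theorem 5.** *On every instance, Algorithm 2 satisfies*
$$R_T\le CJ^2\sqrt{\alpha TL}\,\Big(\sqrt{k_0}+\min\Big\{\frac H{\sqrt{k_0}},\sqrt S\Big\}\Big).$$

*Proof Sketch.* The counter grows only on evidence that a good arm was underestimated. Lemma 1 then bounds its expectation by $k_0+3HJ$, which limits the cost of exploration. Conversely, underestimation inside a long segment makes the counter grow. The same bound therefore limits the regret away from the ends of segments. See Appendix B.7. ∎

**Remark 2.** With $B=\sqrt{\alpha k_0T}$ the bound is $\tilde O(B+\min\{\alpha HT/B,\sqrt{\alpha ST}\})$, which matches Theorem 4 for every $B\ge\sqrt{\alpha T}$. With $k_0=1$ it is $\tilde O(\sqrt{\alpha T\min\{S,H^2\}})$. If arms never return, then $S\le2H$, and we get $\tilde O(\sqrt{\alpha HT})$ without knowing $H$. In particular, the gap term of Qi et al. disappears. For their ballooning model with i.i.d. means from any law on $[0,1]$, we have $\mathbb EH\le1+\log T$. The regret is then $\tilde O(\sqrt{(1+1/\epsilon)T})$ without the graph.

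## 6 Conclusion

With side observations, the cost of a changing set of arms is governed by the arms that become optimal. All other arms enter only through a logarithm. This remains true when arms leave and return and the graphs are hidden. Returns do affect whether the number of optimal arms can be learned online, and we determined that cost up to logarithms. We have not optimized the logarithmic factors. It is also open whether Theorem 4 can be circumvented on similarity graphs.

## Appendix A: Facts and Lemmas

**Lemma 2 (Hoeffding).** *The mean of $n$ independent variables in $[0,1]$ exceeds its expectation by $x>0$ or more with probability at most $e^{-2nx^2}$. The same holds for the lower tail.*

**Lemma 3.** *Let a directed graph have all self-loops and independence number at most $\alpha$. Every distribution $q$ on its vertices satisfies $\sum_iq(i)q(N(i))\ge1/(2\alpha)$.*

*Proof.* Let $M_{ij}=1$ if $i=j$ or an edge joins $i$ and $j$ in either direction, and $M_{ij}=0$ otherwise. The sum is at least $\frac12q^\top Mq$. By the theorem of Motzkin and Straus (1965), the minimum of $q^\top Mq$ over distributions is the reciprocal of the independence number. ∎

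**Lemma 4.** *Let $y_t\in[0,1]$ be adapted, with conditional means $m_t$ given the past, and let $x>0$. Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-x}$:*
$$\sum_{s\le t}m_s\le2\sum_{s\le t}y_s+2x,\qquad\qquad\sum_{s\le t}y_s\le2\sum_{s\le t}m_s+x.$$

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. So $\exp\sum_{s\le t}(m_s/2-y_s)$ and $\exp\sum_{s\le t}(y_s-2m_s)$ are nonnegative supermartingales started at $1$. Apply Ville's maximal inequality. ∎

**Lemma 5.** *Suppose two instances with independent Bernoulli rewards differ only in the mean of one arm, which is $x$ in the first and $y$ in the second. If that arm is observed $o$ times in expectation in the first, the laws of the two transcripts have total variation distance at most $\sqrt{o\,\mathrm{kl}(x,y)/2}$.*

This is the chain rule followed by Pinsker's inequality (Lattimore and Szepesvári, 2020, Chapters 14–15; Qi et al., 2025). We also use $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

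## Appendix B: Detailed Proofs

### B.1 Proof of Theorem 1

Let $a=\alpha-1$ and $\ell=\lceil\sqrt{aT/H}\rceil$. Then $a\le\ell\le\min\{T,2\sqrt{aT/H}\}$. All rewards are deterministic. One arm with reward $1/2$ is always available. In each of $\lfloor T/\ell\rfloor$ consecutive periods of length $\ell$, it is joined by $a$ fresh arms. Their default rewards are $s/(4a)$ for $s=1,\dots,a$. To *plant* a fresh arm is to change its reward to $1$, and we plant at most one per period. The graphs have only self-loops, in agreement with the similarity rule. At most $T+1$ arms are used.

We fix the periods in order. Given the earlier periods, run the policy on the current one with default rewards.

- If it pulls fresh arms at least $a/2$ times in expectation, keep the defaults. The period costs at least $a/8$.
- Otherwise some fresh arm is never pulled with probability at least $1/2$. Plant it. The policy behaves identically until it pulls that arm, so the period costs at least $\ell/4\ge a/8$.

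After $H-1$ plants, keep the defaults in all later periods. If this happens, the regret is at least $(H-1)\ell/4\ge\sqrt{aHT}/8$. If not, it is at least $\lfloor T/\ell\rfloor a/8\ge aT/(16\ell)\ge\sqrt{aHT}/32$. ∎

### B.2 Proof of Lemma 1

Let $\mathbb E_t$ denote expectation given the past, $A_t$, $G_t$ and $\rho_t$.

**(a)** Whether $j$ is observed in round $t$ is decided independently of $X_t$. Its successive observations are therefore an initial part of an i.i.d. sequence. By Lemma 2 and a union bound over arms and sample sizes,
$$|\bar\mu_t(j)-\mu(j)|\le\tfrac12\sqrt{L/O_t(j)}$$
whenever $O_t(j)\ge1$, except with probability $2KTe^{-L/2}$. Together with $\mu(j)\in[0,1]$, this gives (a).

**(b)** Fix $j$ and $h$. Let $y_t=\theta$ if round $t$ explores at scale $h$ and $j\in P_t(h)$, and let $y_t=0$ otherwise. Only rounds of the first kind change $v_h(j)$. In such a round, $\log v_h(j)$ changes by at least $y_t/2-\mathbb 1\{j\in N_t(i_t)\}\log2$.

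Step 4 preserves the total weight of the pool, so $v_h(j)\le K$ at all times. Hence
$$\sum_{s<t}y_s\le2\log K+(2\log2)\,O_t(j).$$
By Lemma 3,
$$\mathbb E_ty_t\ge\mathbb 1\{j\in P_t(h)\}\,\frac{\min\{\rho_t,h\}}{2\alpha Jh}.$$
Apply Lemma 4 with $x=L$, and use $4\log K\le L$ and $4\log2<3$. Except with probability $e^{-L}$, for all $t$,
$$\sum_{s<t:\ j\in P_s(h)}\min\{\rho_s,h\}\le6\alpha Jh\,\big(O_t(j)+L\big).\tag{1}$$

If $s\in\mathcal T(j,h)$, then (a) gives $\underline\mu_s(j)\ge\mu(j)-h\ge\lambda_s-h$, so $j\in P_s(h)$. Let $t$ be the last element of $\mathcal T(j,h)$, if there is one. Since $w_t(j)>h/2$, we have $O_t(j)<4L/h^2$. By (1), the sum in (b) is at most
$$h+6\alpha Jh\,(4L/h^2+L)\le\Lambda/h.$$

**(c)** Pulling the leader gives $g_t=0$, and exploring at scale $h$ gives $g_t\le h$. Thus $\mathbb E_tg_t\le\frac1J\sum_h\min\{h,\rho_t\}\le\rho_t$. Lemma 4 gives (c) except with probability $e^{-L}$.

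The total failure probability is at most $2KTe^{-L/2}+(KJ+1)e^{-L}\le T^{-2}$. ∎

### B.3 Proof of Theorem 2

Work on $\mathcal E$. Suppose $(u_t)$ uses $H'$ distinct arms, and put $r_t=(\mu(u_t)-\lambda_t)_+$. By (a),
$$\mu(u_t)-\mu(i_t)\le r_t+g_t,\qquad r_t\le w_t(u_t).\tag{2}$$
All widths lie in $[1/T,1]$. So each round with $r_t>0$ belongs to $\mathcal T(u_t,h)$ for some scale $h\ge r_t$. Multiply (b) by $h$, and sum over the $J$ scales and the $H'$ arms. For any rates $\rho_t$ this gives
$$\sum_{t=1}^Tr_t\min\{\rho_t,r_t\}\le H'J\Lambda.\tag{3}$$

Now let $\rho_t\equiv\rho$. Rounds with $r_t\le\rho$ contribute at most $\rho T$ to $\sum_tr_t$. The other rounds contribute at most $H'J\Lambda/\rho$ by (3). For these rounds, (b) is needed only at scales $h>\rho$. Adding (c) proves the first claim. For the second, take $u_t=i_t^*$ and note that $\mathcal E^c$ contributes at most $1$. ∎

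### B.4 Proof of Corollary 1

(i) Independent arms have means at least $\epsilon$ apart, so the independence number is at most $1+1/\epsilon$. Theorem 2 gives the upper bound. Theorem 1 with $\alpha=1+\lfloor1/(4\epsilon)\rfloor$ gives the lower bound.

(ii) Let $\rho=(\alpha J^2L/\ell)^{1/3}$. We may assume $\rho\le1$. Cut time into $\lceil T/\ell\rceil$ windows of length at most $\ell$. Cut $[0,1]$ into $\lceil1/\rho\rceil$ bins of length at most $\rho$.

Every stay that meets a window contains the window's first or last round. For each window and bin, consider the stays of arms whose means lie in the bin. Among those containing the first round, keep one that ends last. Among those containing the last round, keep one that starts first.

In every round $t$, some kept arm from the bin of $i_t^*$ is available. These arms form a comparator that loses at most $\rho$ per round and uses at most $8T/(\ell\rho)$ arms. Theorem 2 gives $R_T=O(\rho T+L)$. ∎

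### B.5 Proof of Theorem 3

For a graph $G$, a nonempty vertex set $U$ and $h\in(0,1]$, consider the linear program
$$\min_{x\ge0}\ \sum_{i\in U}x_i+\frac1h\sum_{i\notin U}x_i\qquad\text{subject to}\qquad\sum_{i:\,j\in N(i)}x_i\ge1\quad\text{for all }j\in U.\tag{4}$$
Let $\kappa(h)$ be its largest value over $G\in\mathcal G$ and $U$. Then $\kappa(h)\ge1$, and $\kappa$ is nonincreasing. Write $\mathcal R=\mathcal R(\mathcal G,n)$. The next lemma is a version of the lower bound of Kocák and Carpentier (2023).

**Lemma 6.** *For every $h\in(0,1]$, $\ \mathcal R\ge\frac1{128}\min\{nh,\kappa(h)/h\}$.*

*Proof.* If $\kappa(h)<nh^2$, replace $h$ by $h'=\kappa(h)/(nh)<h$. Then $nh'=\kappa(h)/h$ and $\kappa(h')\ge nh'^2$. So it suffices to show $\mathcal R\ge nh/128$ when $\kappa(h)\ge nh^2$. We use independent Bernoulli rewards.

*Case $nh^2\le16$.* Let $\delta=1/(8\sqrt n)$. Give one arm mean $1/2\pm\delta$, a second arm mean $1/2$, and all others mean $0$. By Lemma 5, the two transcripts are within total variation $1/2$. The expected numbers of pulls of the first arm therefore differ by at most $n/2$, and the two regrets sum to at least $\delta n/2$. Hence $\mathcal R\ge\sqrt n/32\ge nh/128$.

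*Case $nh^2>16$.* Take $G$ and $U$ attaining $\kappa(h)$. Give mean $1/2$ to the arms in $U$ and mean $0$ to the rest. Let $x_i$ be the expected number of pulls of $i$. If the regret is at least $nh/2$, we are done.

Otherwise the objective of (4) at $x$ is at most $2n$. By scaling $x$, some $j\in U$ is observed at most $2n/\kappa(h)\le2/h^2<n/8$ times in expectation. Raise its mean by $h/4$. Since $\mathrm{kl}(\frac12,\frac12+\frac h4)=-\frac12\log(1-\frac{h^2}4)\le\frac{h^2}4$, Lemma 5 bounds the total variation by $1/2$. In the new instance, $j$ is pulled at most $5n/8$ times in expectation. The regret is thus at least $3nh/32$. ∎

**Lower bound.** Present $H$ disjoint copies of a hardest graph in $\mathcal G$, each for $n$ rounds. Keep the last copy for any remaining rounds. Choose the reward laws in order, independently across copies. The earlier history then acts only as internal randomness for the current copy, so each copy can be made to cost $\mathcal R$, up to an arbitrarily small error.

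**Upper bound.** Let $\rho=256\mathcal R/n$. If $\rho>1$, then $T\le2Hn\le512H\mathcal R$ and any policy suffices. Otherwise Lemma 6 gives $\kappa(\rho)/\rho\le128\mathcal R$.

Run Fair-LCB at rate $\rho$, with Steps 3–4 replaced as follows. If $h<\rho$, pull the leader. If $h\ge\rho$, solve (4) for $G_t$, $U=P_t(h)$ and $h$. Pull each $i$ with probability $x_i/\kappa(\rho)$, and the leader with the remaining probability. This is valid because $\sum_ix_i\le\kappa(h)\le\kappa(\rho)$.

In such a step, the expectation of $g_t$ is at most
$$\frac{h\sum_{i\in U}x_i+\sum_{i\notin U}x_i}{\kappa(\rho)}\le h,$$
so Lemma 1(c) still holds. Part (a) is unaffected.

Each arm of the pool is observed in such a step with probability at least $1/\kappa(\rho)$. In the proof of Lemma 1(b), let $y_t$ instead indicate that $j$ is observed, so that $\sum_{s<t}y_s=O_t(j)$. We obtain (1), and hence (b), for all $h\ge\rho$, with $\kappa(\rho)$ in place of $\alpha$. The proof of Theorem 2 now yields
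$$R_T\le3\rho T+32J^2LH\kappa(\rho)/\rho+L+1\le CJ^2LH\mathcal R,$$
where we used $\mathcal R\ge1/128$. ∎

### B.6 Proof of Theorem 4

Let $a=\alpha-1$, $p=H-1$, $m=\lfloor(S-1)/p\rfloor$, $\ell=\lfloor T/(mp)\rfloor$ and $T'=mp\ell$. Then $T'\ge T/2$ and $1\le\ell\le4T/S$. Set
$$\Delta=\min\Big\{\frac18,\ \sqrt{\frac a{88\ell}},\ \frac{ap}{1408B}\Big\},\qquad\eta=44\Delta^2,\qquad F=\frac{8B}\Delta.$$
These choices give
$$\eta\le1,\qquad2\eta\ell\le a,\qquad4\eta F\le ap.\tag{5}$$
It suffices to find an instance with regret at least $\Delta T/6-8B$. Also let
$$n=\lceil4\log(48p)/\eta\rceil,\qquad Q=e^{\eta n/2},\qquad M=\lceil Q^4(T\log\alpha+\log(16p))\rceil.$$
Then $(48p)^2\le Q\le2(48p)^2$ and $1+pM\le CT^{11}$.

**Step 1: a random design.** Cut the first $T'$ rounds into $m$ *layers*, each consisting of $p$ *visits* of $\ell$ rounds. One arm, called arm $0$, is always available and isolated. There are also $p$ groups of $M$ arms. Any further arms are never available.

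Each group arm chooses a uniform visit in each layer and is available exactly during the chosen visits. In every round it also receives a uniform color in $[a]$. All these choices are independent. Two available group arms are adjacent when they have the same color. Every graph thus has independence number at most $a+1=\alpha$.

A *pattern* $\sigma\in\{0,\dots,a\}^{T'}$ lists the colors of the pulled arms, with $0$ standing for arm $0$. Together with the design, it determines the number $O(j,\sigma)$ of observations of each group arm $j$. Call $\sigma$ *light* if it has at most $F$ nonzero entries.

Fix a light $\sigma$, and let $x_v\le\ell$ be its number of nonzero entries in visit $v$. Use (5) and $e^y\le1+2y$ on $[0,1]$. Over the random design,
$$\mathbb Ee^{\eta O(j,\sigma)}=\prod_{\text{layers}}\frac1p\sum_{v\in\text{layer}}\Big(1+\frac{e^\eta-1}a\Big)^{x_v}\le\prod_{\text{layers}}\Big(1+\frac{4\eta}{ap}\sum_{v\in\text{layer}}x_v\Big)\le e.$$
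So $\mathbb P(O(j,\sigma)\ge n)\le e/Q^2$, independently over $j$.

Call the design *good* if, for every light $\sigma$ and every group, at most a fraction $4/Q^2$ of the group has $O(j,\sigma)\ge n$. By Lemma 2, the design fails to be good with probability at most $p\alpha^Te^{-2M/Q^4}\le1/16$.

**Step 2: planting is not detected.** Fix a good design and use independent Bernoulli rewards. Under $\mathbb P_0$, arm $0$ has mean $1/2$ and all group arms have mean $1/2-\Delta$. Under $\mathbb P_1$, one arm is chosen uniformly and independently from each group and *planted*, meaning that its mean becomes $1/2+\Delta$.

Let $E$ be the event that the learner's pattern $\sigma$ is light. The null instance has one optimal arm, so its regret is at most $B$. Markov's inequality gives $\mathbb P_0(E)\ge7/8$.

Let $Z_j$ be the likelihood ratio of mean $1/2+\Delta$ to mean $1/2-\Delta$, computed from all observations of arm $j$. On transcripts,
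$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{g=1}^pW_g,\qquad W_g=\frac1M\sum_{j\in\text{group }g}Z_j.$$

Let $\tilde Z_j$ be the same ratio, stopped after $n$ observations of $j$. Under $\mathbb P_0$, both $\tilde Z_j$ and $\tilde Z_j\tilde Z_{j'}$ for $j\ne j'$ are terminal values of martingales with mean $1$. The ratio for a single observation has second moment
$$1+\frac{4\Delta^2}{1/4-\Delta^2}\le e^{\eta/2},$$
so $\mathbb E_0\tilde Z_j^2\le Q$. The group average $\tilde W_g$ of the $\tilde Z_j$ therefore satisfies
$$\mathbb E_0|1-\tilde W_g|\le\sqrt{Q/M}\le Q^{-1/2}.$$

We have $W_g\ge\tilde W_g-D_g$, where $D_g=\frac1M\sum_{j\in\text{group }g}\tilde Z_j\mathbb 1\{O(j,\sigma)\ge n\}$. The design is good for all light patterns at once, including the adaptively chosen one. So the Cauchy–Schwarz inequality gives
$$\mathbb E_0[\mathbb 1_ED_g]\le\sqrt{Q\cdot4/Q^2}=2Q^{-1/2}.$$
Finally, $\prod_gW_g\ge1-\sum_g(1-W_g)_+$. Hence
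$$\mathbb P_1(E)\ge\mathbb P_0(E)-3pQ^{-1/2}\ge13/16.$$

**Step 3: the regret.** Now average over both the design and the planted arms. Then $E$ fails with probability at most $3/16+1/16=1/4$.

Let $Y\le T'$ count the rounds in which some planted arm is available. In each of the first $T'$ rounds, the planted arms are available independently with probability $1/p$. So $\mathbb EY\ge(1-1/e)T'$. On $E$, the learner pulls arm $0$ in at least $Y-F$ of these rounds. The average regret is therefore at least
$$\Delta\big((1-\tfrac1e-\tfrac14)T'-F\big)\ge\Delta T/6-8B.$$

Some design and some choice of planted arms attain this value. That instance has at most $p+1=H$ optimal arms. Its optimal arm is constant on each visit and after round $T'$, so it has at most $mp+1\le S$ segments. ∎

### B.7 Proof of Theorem 5

Let $r_t=(\mu(i_t^*)-\lambda_t)_+$. By (2) and Lemma 1,
$$R_T\le\mathbb E\sum_tr_t+\mathbb E\sum_t\rho_t+1.\tag{6}$$

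Sums over $I$ range over the blocks that start in $[2,T]$, and $h$ denotes the scale of $I$. There are at most $\sum_hT/d_h\le T$ such blocks. Let $\xi_I$ indicate that $I$ is active. Put $z_I=0$ for inactive or unfinished blocks, so that always $z_I\in[0,1]$. Define
$$n_I(x)=|\{t\in I^-:r_t\ge x\}|.$$
Both $n_I(x)$ and $p_I$ are determined before $\xi_I$ is drawn. Let $\bar k$ be the final value of the counter, and $\bar\beta=\sqrt{\Lambda\bar k/T}$.

**Step 1: the counter.** On $\mathcal E$, Lemma 1(a) gives $z_I\le\xi_In_I(h)/d_h$. The right side has the same expectation as $p_In_I(h)/d_h$. For $t\in I^-$ we have $\beta_I\le\beta_t\le\rho_t$. Thus on $\mathcal E$, by (3),
$$\sum_I\frac{p_In_I(h)}{d_h}\le\frac1\Lambda\sum_t\sum_{h\le r_t}h\min\{h,\rho_t\}\le\frac2\Lambda\sum_tr_t\min\{r_t,\rho_t\}\le2HJ.$$
Off $\mathcal E$, both the left side and $\sum_Iz_I$ are at most $T$. Hence $\mathbb E\bar k\le k_0+3HJ$. By Jensen's inequality,
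$$T\,\mathbb E\bar\beta\le W:=\sqrt{\Lambda T(k_0+3HJ)}.$$

**Step 2: exploration.** We have $\rho_t\le\beta_t+\sum_{I\ni t}h\xi_I$ and $\mathbb E[h\xi_I]\le\mathbb E\beta_I\le\mathbb E\bar\beta$. Therefore
$$\mathbb E\sum_t\rho_t\le(J+1)W.\tag{7}$$

**Step 3: a bound in terms of $H$.** Since $\rho_t\ge\beta_1$, we have $r_t\le\beta_1+r_t\min\{\rho_t,r_t\}/\beta_1$. By (3),
$$\mathbb E\sum_tr_t\le\sqrt{\Lambda T}\,\big(\sqrt{k_0}+HJ/\sqrt{k_0}\big)+1.\tag{8}$$

**Step 4: audits succeed inside segments.** Call $I$ *clean* if $I^-\cup I$ lies in one segment. This property is determined by the instance. We claim that on $\mathcal E$, every clean block satisfies
$$z_I\ge\xi_In_I(2h)/d_h.\tag{9}$$

Let $I$ be clean and active, with last round $s$ and optimal arm $j$. Throughout $I$ we have $\mu(j)\ge\lambda_t$ and $\rho_t\ge h$. Suppose $w_{s+1}(j)>h$. Widths never increase, so every $t\in I$ belongs to $\mathcal T(j,h')$ for some scale $h'\ge2h$. Lemma 1(b) then gives
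$$\Lambda/h=hd_h\le\sum_{h'\ge2h}\Lambda/h'<\Lambda/h,$$
a contradiction. Hence $\underline\mu_{s+1}(j)\ge\mu(j)-h$. Every $t\in I^-$ with $r_t\ge2h$ is thus counted in $z_I$, which proves (9).

**Step 5: a bound in terms of $S$.** The smallest scale is at most $1/T$, so
$$\sum_tr_t\le2+4\sum_{t,h}h\,\mathbb 1\{r_t\ge2h\}.$$
Associate each pair $(t,h)$ with the block $I$ of scale $h$ for which $t\in I^-$. A block that extends past $T$ is not clean. We split the double sum into three parts.

*Blocks that are not clean.* Here $t$ is among the first $d_h$ or the last $2d_h$ rounds of its segment. A segment of length $n$ therefore contributes at most
$$\sum_h\min\{hn,3\Lambda/h\}\le4\sqrt{3\Lambda n}.$$
By the Cauchy–Schwarz inequality, all segments together contribute at most $4\sqrt{3\Lambda ST}$.

*Clean blocks with $h<\beta_I$.* These contribute at most $T\sum_{h<\bar\beta}h\le2T\bar\beta$, whose expectation is at most $2W$.

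*Clean blocks with $h\ge\beta_I$.* Write $\sum'$ for the sum over these blocks. Membership is determined before $\xi_I$ is drawn, and $p_I=\beta_I/h$. Hence
$$\mathbb E\sum\nolimits'h\,n_I(2h)=\mathbb E\sum\nolimits'\frac{\xi_Ih^2n_I(2h)}{\beta_I}.$$
The sum on the right is always at most $2T/\beta_1\le2T^{3/2}$, so $\mathcal E^c$ contributes at most $2$. On $\mathcal E$ it is at most $\Lambda\sum_Iz_I/\beta_I$, by (9).

Let $Z_I$ be the sum of $z_{I'}$ over the blocks $I'$ of the same scale, up to and including $I$. At the start of $I^-$, the counter contains $k_0\ge1$ and all these terms except the last two. It is therefore at least $\max\{1,Z_I-1\}\ge Z_I/2$. Let $Z^{(h)}$ be the total of the $z_I$ at scale $h$. Omitting zero terms, and using $z_I/\sqrt{Z_I}\le2(\sqrt{Z_I}-\sqrt{Z_I-z_I})$, we get
$$\Lambda\sum_I\frac{z_I}{\beta_I}\le\sqrt{2\Lambda T}\sum_I\frac{z_I}{\sqrt{Z_I}}\le2\sqrt{2\Lambda T}\sum_h\sqrt{Z^{(h)}}\le2\sqrt{2J}\;T\bar\beta.$$

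Adding the three parts,
$$\mathbb E\sum_tr_t\le C\big(\sqrt{\Lambda ST}+\sqrt J\,W\big).\tag{10}$$

**Step 6: conclusion.** We have $W\le\sqrt{3J\Lambda T}\,(\sqrt{k_0}+\sqrt H)$. Since $H\le S$, we also have
$$\sqrt H\le\sqrt{k_0}+\min\{H/\sqrt{k_0},\sqrt S\}.$$
Substitute (7) and the smaller of (8) and (10) into (6). With $\Lambda=32\alpha JL$, this gives the stated bound. ∎
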